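# How Much Chaos Lies Beyond Strict Competition? The Dimension and Entropy of Multi Agent Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth Q-Learning converges in network zero-sum games, and in nearby games it is known to approach a neighbourhood of an equilibrium. We determine how chaotic it can be inside that neighbourhood. Consider $N$ agents with exploration rate $T$, in a game with payoff range $L\ge T$ and within distance $\delta$ of a network zero-sum game. We prove that the attractor has dimension $O(\mathcal D)$ and topological entropy $O(T\mathcal D)$, where
$$\mathcal D=\frac{NL^2\min\{\delta,T\}^2}{T^4},$$
however many actions the agents have. Both bounds are attained, up to absolute constants, whenever $\delta\sqrt N\ge 6T$ and $L\ge CT\max\{1,T/\delta\}$, with $C$ absolute. The chaos occurs for open sets of payoffs and initial conditions. Since learning converges when $\delta\sqrt N<2T$, the transition is abrupt. For two players with payoffs in $[0,1]$ and small $T$, a distance below $2T$ forces convergence. A distance of $3T$ allows $\Theta(T^{-2})$ positive Lyapunov exponents, the largest order possible in any such game.

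## 1 Introduction

Strict competition makes multi-agent learning predictable. In a network zero-sum game (NZSG), smooth Q-Learning converges to a unique equilibrium at all positive exploration rates [2]. Hussain, Belardinelli and Piliouras [1] showed that part of this guarantee survives a perturbation of the payoffs. At distance $\delta$ from an NZSG, the Kullback-Leibler divergence from its equilibrium is asymptotically at most $N\delta/T$.

This locates the long-run behaviour but does not say whether it can be predicted. The neighbourhood might contain a fixed point, a cycle, or chaos with thousands of degrees of freedom. Galla and Farmer [3] argued that the dimension of the attractor decides the matter, since an observer can forecast low-dimensional chaos from data but not high-dimensional chaos. Their simulations could not tell whether this dimension stays bounded as the number of actions grows.

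We therefore ask whether exploration limits the dimension of chaos, and how much further protection comes from being close to zero-sum.

**Summary of Main Contributions.** Our first result, Theorem 1, bounds the dimension of the attractor by $7\mathcal D$ and its entropy by $7T\mathcal D/2$. The game need not be a network game. In particular, the dimension is at most $NL^2/T^2$ in *every* finite game. With bounded payoffs and a fixed exploration rate, it therefore stays bounded as actions are added.

Our second result, Theorem 2, gives games which attain these bounds up to constants, starting within a factor of three of the distance at which convergence is guaranteed. The mechanism is indirect. The perturbation creates a small limit cycle. That cycle then drives about $(L/T)^2$ chaotic subsystems, all built from exactly zero-sum payoffs. The amount of chaos thus grows with the size of the zero-sum payoffs, and linear stability analysis at the equilibria can underestimate it by a factor of order $(L/T)^2$.

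### 1.1 Related Work

The closest work is [1], whose setting we adopt. Our Lemma 3 refines the divergence calculation of [1, 2]. Other sufficient conditions for convergence of Q-Learning or logit dynamics appear in [4, 5, 6]. These do not bound the dimension or entropy of the dynamics when convergence fails.

Chaos in learning was observed numerically in [7]. Its onset in random games has been studied by simulation and statistical mechanics [3, 8, 9, 10]. Rigorous results include volume expansion for discrete-time algorithms [11, 12] and the approximation of arbitrary flows by replicator dynamics [13]. Resonance under externally imposed periodic payoffs is studied in [14]. To our knowledge, neither an action-independent dimension bound for Q-Learning nor a matching construction was previously known.

We borrow several ideas. Bounding dimension through the contraction of volumes is standard for dissipative equations [15]. The link between Riccati equations and sums of Lyapunov exponents comes from filtering and control [16, 17]. Realising prescribed dynamics on a slow manifold follows the approach of [18], and the function $p\cdot X(q)$ in Lemma 5 is the classical Hamiltonian lift of a vector field.

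## 2 Preliminaries

A game $G$ has agents $k=1,\dots,N$ with finite action sets $S_k$ and multilinear payoffs $u_k$. We write $\mathbf x=(\mathbf x_k)_k\in\Delta$ for a joint mixed strategy and $r_{ki}(\mathbf x)=u_k(i,\mathbf x_{-k})$ for the reward of action $i$. The game has *payoff range* $L$ if all payoffs lie in an interval of length $L$.

**Network Zero-Sum Games.** In a network game, $u_k(\mathbf x)=\sum_{l\ne k}\mathbf x_k^\top A^{kl}\mathbf x_l$, so that $r(\mathbf x)=A\mathbf x$ for a block matrix $A$. It is an NZSG if $\sum_ku_k=0$ on $\Delta$. Let
$$V=\Big\{\xi=(\xi_k)_k:\ \sum_i\xi_{ki}=0\text{ for all }k\Big\}.$$
Differentiating the zero-sum condition twice gives
$$\xi^\top A\xi=0\qquad(\xi\in V).\tag{1}$$

**Maximum Pairwise Difference.** Following [19, 1], we use the distance $d(G,Z)=\|G-Z\|$, where games are subtracted payoff by payoff and
$$\|G\|=\max_{k,\mathbf x,\mathbf x_k'}|u_k(\mathbf x'_k,\mathbf x_{-k})-u_k(\mathbf x_k,\mathbf x_{-k})|.$$
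A game with payoff range $L$ has $\|G\|\le L$.

**Q-Learning Dynamics.** Given exploration rates $T_k>0$, the dynamics are
$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(\mathbf x)-\langle\mathbf x_k,r_k(\mathbf x)\rangle+T_k\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}.\tag{QLD}$$
Let $\Pi$ subtract the mean from each agent's block. The *logits* $\mathbf y=\Pi\ln\mathbf x$ identify the interior of $\Delta$ with $V$, and turn (QLD) into
$$\dot{\mathbf y}_k=-T_k\mathbf y_k+\Pi r_k(\mathbf x).\tag{2}$$
Its rest points are the Quantal Response Equilibria (QRE), and every game has one. We write $\varphi_t$ for the flow and $T=\min_kT_k$. As rewards are bounded, all trajectories approach a compact *global attractor* $\mathcal A\subset V$, the union of the bounded complete orbits.

**Dimension and Entropy.** We write $\dim\mathcal A$ for the upper box-counting dimension of $\mathcal A$, and $h_{\rm top}$ for the topological entropy of $\varphi_1$ on $\mathcal A$. Our results hold equally for Hausdorff dimension. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. The trajectory of $\mathbf y$ *has $M$ Lyapunov exponents at least $\lambda$* if $\liminf_{t\to\infty}t^{-1}\ln\sigma_M(D\varphi_t(\mathbf y))\ge\lambda$.

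A *hyperbolic attractor* of a vector field is a compact, asymptotically stable, uniformly hyperbolic invariant set without rest points. Its *index* is the dimension of its unstable bundle. We use the following published results.

- **(R1)** [20] Let a $C^1$ map $f$ send a compact set onto itself. If the singular values of $Df$ satisfy $\sigma_1\cdots\sigma_{\lfloor s\rfloor}\,\sigma_{\lfloor s\rfloor+1}^{\,s-\lfloor s\rfloor}<1$ throughout the set, then its dimension is at most $s$.
- **(R2)** [21, 22] Topological entropy equals the entropy on the non-wandering set. For a $C^1$ map, it is at most the supremum over ergodic measures of the sum of the positive Lyapunov exponents.
- **(R3)** [23] A hyperbolic attractor persists, with the same index, under $C^1$-small changes of the vector field.
- **(R4)** [24, with (R3)] Consider a smooth system $\dot s=\eta f(s,e,\eta)$, $\dot e=g(s,e,\eta)$. Suppose $g(s,e_0(s),0)=0$ on a smooth graph, along which all eigenvalues of $\partial_eg$ have negative real part. If $\dot s=f(s,e_0(s),0)$ has a hyperbolic attractor, then the full system has one of the same index for all small $\eta>0$.
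- **(R5)** [23, 25] Suppose that, on a compact invariant set, a diffeomorphism strictly preserves and uniformly expands a continuous field of cones around $M$-dimensional subspaces. Then each point of the set lies on an $M$-dimensional $C^1$ disc of points whose backward orbits are asymptotic to its own.

**Results on Traps.** Our lower bounds need a certificate of chaos which survives the coupling of many subsystems.

**Definition 1.** Let $f$ be a diffeomorphism defined near a nonempty compact set $K\subset\mathbb R^n$, with $f(K)\subset\operatorname{int}K$. We call $K$ a *trap of rank $M$* if there is a continuous splitting $\mathbb R^n=E_y\oplus F_y$ over $K$, with $\dim E_y=M$ and continuous norms on both summands, in which the blocks of $Df$ satisfy
$$\|(Df_{EE})^{-1}\|<\tfrac15,\qquad\|Df_{EF}\|<1,\qquad\|Df_{FE}\|<1,\qquad\|Df_{FF}\|<2.\tag{3}$$

**Lemma 1.** *Suppose $\varphi_\tau$ has a trap $K$ of rank $M\ge1$. Then $\mathcal A$ contains an $M$-dimensional $C^1$ disc, $h_{\rm top}\ge M\ln4/\tau$, and every trajectory starting in $K$ has $M$ Lyapunov exponents at least $\ln4/\tau$.*

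*Proof.* Let $f=\varphi_\tau$, and consider the cones $|\xi_F|\le|\xi_E|$. By (3), the image $\xi'$ of a nonzero vector in a cone satisfies $|\xi'_E|>4|\xi_E|$ and $|\xi'_F|<3|\xi_E|$. Applying this repeatedly to vectors in $E_y$ gives the exponents. The set $\bigcap_{j\ge0}f^j(K)$ is compact and invariant, so it lies in $\mathcal A$. So do the discs given by (R5), because their points have bounded orbits.

By uniform differentiability, cone invariance and expansion by $4$ also hold for differences $y'-y$ of points of $K$ within some fixed distance $\epsilon$. Take $y_0\in\operatorname{int}K$ and a disc in $y_0+E_{y_0}$, so small that all its secants lie in the cones at its points. Two points of the disc whose orbits stay $\epsilon$-close for $j$ steps are at distance $O(4^{-j})$. Hence $K$ contains $(j,\epsilon)$-separated sets of size $\Omega(4^{jM})$. The non-wandering set of $f|_K$ lies in $\mathcal A$, so (R2) gives the entropy bound. ∎

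**Lemma 2.**

(a) *Traps persist under $C^1$-small perturbations and smooth changes of coordinates. A product of traps is a trap for the product map, and the ranks add.*

(b) *For all large $\tau$, a hyperbolic attractor of index $M$ has arbitrarily small forward-invariant neighbourhoods which are traps of rank $M$ for the time-$\tau$ map. If $M=0$, this holds for every $\tau>0$.*

(c) *Let $K_0$ be a trap of rank $0$ for $g$. Let $f$ be $C^1$, and let $K$ be a trap of rank $M$ for every $f(\zeta,\cdot)$, $\zeta\in K_0$, with a common splitting and common norms. Then there is $\epsilon>0$ such that, for every $m$, the set $K_0\times K^m$ is a trap of rank $mM$ for any diffeomorphism which is $\epsilon$-close in $C^1$ to*
$$(\zeta,\omega_1,\dots,\omega_m)\mapsto\big(g(\zeta),f(\zeta,\omega_1),\dots,f(\zeta,\omega_m)\big).$$
*Closeness is measured in the maximum norm $\max\{|\zeta|,|\omega_1|,\dots,|\omega_m|\}$ and its operator norm.*

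*Proof.* (a) The conditions are strict and $K$ is compact. A change of coordinates transports the splitting and norms. For products, take the maximum of the norms.

(b) On the attractor, let $E$ be the unstable bundle, and $F$ the sum of the stable bundle and the flow direction. Use an adapted metric in which the vector field is a unit vector orthogonal to the stable bundle. The off-diagonal blocks vanish and $\|Df_{FF}\|\le1$. The first inequality in (3) holds for large $\tau$, and is vacuous if $M=0$. Extend the splitting and metric continuously, and take a small sublevel set of a strict Lyapunov function.

(c) Let $E$ be the product of the spaces $E_{\omega_j}$. Let $F$ be the product of the spaces $F_{\omega_j}$ and the $\zeta$-directions. Use maxima of the given norms, after multiplying the norm on the $\zeta$-directions by a large constant $\Gamma$. Then $\partial_\zeta f$ contributes $O(1/\Gamma)$ to each block, so (3) holds with margins independent of $m$. The distance from the image of the trap to its boundary is also independent of $m$. So are the bounds and moduli of continuity of the projections and norms, relative to the maximum norm. One $\epsilon$ therefore serves for all $m$. ∎

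## 3 Near Network Zero-Sum Games

We first bound the complexity of learning in all games near an NZSG. We then construct games which attain the bounds.

### 3.1 Bounding Dimension and Entropy

**Theorem 1.** *Let $G$ be an $N$-agent game with payoff range $L\ge T$. Let $Z$ be an NZSG with $d(G,Z)\le\delta$, where $\delta>0$. Put*
$$\mathcal D^+=\frac{NL^2}{T^2}\min\Big\{1,\frac{7\delta^2}{T^2}\Big\}\le7\mathcal D.$$
*Then (QLD) in $G$ satisfies*
$$\dim\mathcal A\le\mathcal D^+,\qquad h_{\rm top}\le T\mathcal D^+/2.$$
*Moreover, every ergodic invariant measure has at most $\mathcal D^+$ non-negative Lyapunov exponents.*

Taking $Z=0$ and $\delta=L$ covers every game. The difficulty in the proof is that the natural metric on logits depends on the current strategy, and can change much faster than the damping rate $T$. We handle this by accumulating the metric along the trajectory.

Throughout this subsection, $B=G-Z$. A *deviation* $\alpha=(k,i,j)$ consists of an agent and two of its actions $i<j$. Put
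$$e_\alpha=e_{ki}-e_{kj}\in V,\qquad w_\alpha(\mathbf x)=x_{ki}x_{kj}.$$
Then $\sum_\alpha w_\alpha\le N/2$, and the derivative of $\mathbf x$ with respect to $\mathbf y$ is
$$H(\mathbf x)=\sum_\alpha w_\alpha(\mathbf x)\,e_\alpha e_\alpha^\top.$$
Let $R^G(\mathbf x):V\to V$ be the derivative of $\Pi r$ in the game $G$. For an operator $R$ on $V$, write $R_{\alpha\beta}=e_\alpha^\top Re_\beta$. We have $R^G=R^Z+R^B$, and $R^Z$ is constant and skew-symmetric by (1).

We begin with the estimate which removes the number of actions.

**Proposition 1.** *For any game $G$, strategy $\mathbf x$ and deviation $\alpha$,*
$$\sum_\beta w_\beta(\mathbf x)\,R^G_{\alpha\beta}(\mathbf x)^2\le\|G\|^2.$$

*Proof.* Let $\alpha=(k,i,j)$. Draw independent actions $s_l\sim\mathbf x_l$, and set $f=u_k(i,s_{-k})-u_k(j,s_{-k})$. For $\beta=(l,i',j')$,
$$R^G_{\alpha\beta}=\mathbb E[f\mid s_l=i']-\mathbb E[f\mid s_l=j'].$$
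The sum therefore equals $\sum_l\operatorname{Var}\mathbb E[f\mid s_l]$. The variables $\mathbb E[f\mid s_l]-\mathbb Ef$ are the projections of $f$ onto mutually orthogonal subspaces. Hence the sum is at most $\mathbb Ef^2\le\|G\|^2$. ∎

Next we locate the attractor. Write $D_{KL}(\mathbf p\|\mathbf x)=\sum_{k,i}p_{ki}\ln(p_{ki}/x_{ki})$.

**Lemma 3.** *Let $d(G,Z)\le\delta$ for an NZSG $Z$.*

(a) *If $\mathbf p$ is the QRE of $Z$, then at every point of $\mathcal A$,*
$$\mathcal H:=\sum_\alpha\Big(\sqrt{w_\alpha(\mathbf x)}-\sqrt{w_\alpha(\mathbf p)}\Big)^2\le D_{KL}(\mathbf p\|\mathbf x)\le\frac{N\delta^2}{8T^2}.$$

(b) *If $\delta\sqrt N<2T$, or if $N=2$ and $\delta<2T$, then $\mathcal A$ is a single QRE and (QLD) converges to it exponentially fast.*

*Proof.* For an interior strategy $\mathbf p$, let $\theta_k$ be the total variation distance between $\mathbf x_k$ and $\mathbf p_k$. Put $J_k=D_{KL}(\mathbf p_k\|\mathbf x_k)+D_{KL}(\mathbf x_k\|\mathbf p_k)$ and $J=\sum_kJ_k$. By Pinsker's inequality, each term of $J_k$ is at least $2\theta_k^2$. Along trajectories, $\frac{d}{dt}D_{KL}(\mathbf p\|\mathbf x)=\langle\mathbf x-\mathbf p,\dot{\mathbf y}\rangle$.

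(a) By (1), (2) and the equilibrium condition for $\mathbf p$,
$$\frac{d}{dt}D_{KL}(\mathbf p\|\mathbf x)=\langle\mathbf x-\mathbf p,r^B(\mathbf x)\rangle-\sum_kT_kJ_k\le-TD_{KL}(\mathbf p\|\mathbf x)+\sum_k(\delta\theta_k-2T\theta_k^2).$$
The last sum is at most $N\delta^2/(8T)$. Integrating from $-\infty$ along a bounded complete orbit gives the second inequality.

For the first, recall that probability vectors satisfy $\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\le D_{KL}(a\|b)$. Apply this to $\mathbf p_k\otimes\mathbf p_k$ and $\mathbf x_k\otimes\mathbf x_k$. Each deviation appears twice on the left, and the right side is $2D_{KL}(\mathbf p_k\|\mathbf x_k)$.

(b) Now let $\mathbf p$ be a QRE of $G$, and let $\theta_{-k}$ be the total variation distance between the product distributions $\mathbf x_{-k}$ and $\mathbf p_{-k}$. The vector $\mathbf x_k-\mathbf p_k$ is $\theta_k$ times a difference of two mixed strategies. Hence
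$$\frac{d}{dt}D_{KL}(\mathbf p\|\mathbf x)\le\langle\mathbf x-\mathbf p,r^B(\mathbf x)-r^B(\mathbf p)\rangle-TJ\le2\delta\sum_k\theta_k\theta_{-k}-TJ.$$
Pinsker's inequality gives $\theta_{-k}\le\sqrt J/2$ and $\sum_k\theta_k\le\sqrt{NJ}/2$. The derivative is thus at most $-(T-\delta\sqrt N/2)J$. For $N=2$, use instead $4\delta\theta_1\theta_2\le\delta J/2$. Since $J\ge D_{KL}(\mathbf p\|\mathbf x)$, the claim follows. ∎

The main step controls all singular values of the flow at once.

**Lemma 4.** *In the setting of Theorem 1, there is a constant $C_G$ such that, for all $\mathbf y\in\mathcal A$ and $t\ge1$,*
$$\prod_j\max\big\{1,\,e^{Tt/2}\sigma_j(D\varphi_t(\mathbf y))\big\}\le C_G\,e^{T\mathcal D^+t/2}.\tag{4}$$

*Proof.* Let $\mathbf p$ be the QRE of $Z$. Write $H,w_\alpha$ for values along the trajectory, and $\bar H,\bar w_\alpha$ for values at $\mathbf p$. Define the following operators on $V$:
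$$Y=e^{Tt/2}D\varphi_t(\mathbf y),\qquad W=\epsilon^{-1}I+\int_0^tY^\top(H+\bar H)Y\,ds,\qquad\Sigma=YW^{-1}Y^\top.$$
Here $\epsilon=\min\{L^2/(2T),\,\delta^2L^2/T^3\}$. The operator $\Sigma$ is symmetric and positive definite, $\Sigma(0)=\epsilon I$, and
$$\frac{d}{dt}\ln\det W=\operatorname{tr}\big((H+\bar H)\Sigma\big)=\sum_\alpha(w_\alpha+\bar w_\alpha)\Sigma_{\alpha\alpha}.\tag{5}$$
We show that (5) is at most $T\mathcal D^+$.

By (2), $\dot Y=FY$ with $F=\frac T2I-\operatorname{diag}(T_k)+R^GH$. Therefore $\dot\Sigma=F\Sigma+\Sigma F^\top-\Sigma(H+\bar H)\Sigma$. Since $T_k\ge T$,
$$\dot\Sigma_{\alpha\alpha}\le-T\Sigma_{\alpha\alpha}+\sum_\beta\Big[2R^G_{\alpha\beta}w_\beta\Sigma_{\alpha\beta}-(w_\beta+\bar w_\beta)\Sigma_{\alpha\beta}^2\Big].\tag{6}$$
Each bracket is at most $w_\beta(R^G_{\alpha\beta})^2$. Proposition 1 gives $\dot\Sigma_{\alpha\alpha}\le-T\Sigma_{\alpha\alpha}+L^2$, and so
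$$\Sigma_{\alpha\alpha}\le L^2/T\qquad(t\ge0).\tag{7}$$
Thus (5) is at most $NL^2/T$, which suffices when $7\delta^2\ge T^2$.

Suppose now that $7\delta^2<T^2$. Then $\|Z\|^2\le(L+\delta)^2\le2L^2$. Let $\mathcal E=\sum_\alpha\bar w_\alpha\Sigma_{\alpha\alpha}$. Sum (6) with weights $\bar w_\alpha$, and substitute
$$R^G_{\alpha\beta}w_\beta=R^Z_{\alpha\beta}\bar w_\beta+R^Z_{\alpha\beta}(w_\beta-\bar w_\beta)+R^B_{\alpha\beta}w_\beta.$$
The first term contributes nothing, because $R^Z$ is skew-symmetric and $\Sigma$ is symmetric. Completing the square in the remaining terms gives
$$\dot{\mathcal E}\le-T\mathcal E+2\sum_\beta\frac{(w_\beta-\bar w_\beta)^2}{w_\beta+\bar w_\beta}\sum_\alpha\bar w_\alpha(R^Z_{\alpha\beta})^2+2\sum_\alpha\bar w_\alpha\sum_\beta w_\beta(R^B_{\alpha\beta})^2.$$
By skew-symmetry and Proposition 1 at $\mathbf p$, the first inner sum is at most $2L^2$. The second is at most $\delta^2$. Also, $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$. Lemma 3(a) now yields
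$$\dot{\mathcal E}\le-T\mathcal E+8L^2\mathcal H+N\delta^2\le-T\mathcal E+2N\delta^2L^2/T^2.$$
Hence $\mathcal E\le2N\delta^2L^2/T^3$ for all $t\ge0$. Using (7) and $w_\alpha\le2\bar w_\alpha+2(\sqrt{w_\alpha}-\sqrt{\bar w_\alpha})^2$, we bound (5) by
$$3\mathcal E+2\mathcal HL^2/T\le7N\delta^2L^2/T^3=T\mathcal D^+.$$

In both cases, $\det W(t)\le\det W(0)\,e^{T\mathcal D^+t}$. Finally, $\bar H$ is positive definite on $V$, and $F$ is bounded on $\mathcal A$. Keeping only $[t-1,t]$ in the integral defining $W$ therefore gives $W(t)\succeq c_G(I+Y(t)^\top Y(t))$, with $c_G>0$ independent of $t\ge1$ and $\mathbf y$. Taking determinants proves (4). ∎

*Proof of Theorem 1.* Let $\mathcal D^+<s\le\dim V$; if there is no such $s$, the dimension bound is trivial. By (4), the product of singular values in (R1) for $f=\varphi_t$ is at most $C_Ge^{-T(s-\mathcal D^+)t/2}$. This is below $1$ for large $t$, so $\dim\mathcal A\le s$. Let $s\downarrow\mathcal D^+$.

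For an ergodic measure with exponents $\lambda_j$, (4) gives
$$\sum_j\max\{0,\lambda_j+T/2\}\le T\mathcal D^+/2.$$
This bounds the number of non-negative exponents and, by (R2), the entropy. ∎

### 3.2 Finding the Most Chaotic Near NZSG

In this subsection all agents have the same exploration rate $T$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$N\ge2,\qquad\delta\sqrt N\ge6T,\qquad L\ge CT\max\{1,T/\delta\}.$$
*Then there are an $N$-agent network game, with payoff range $L$ and within distance $\delta$ of an NZSG, and an integer $M\ge c\mathcal D$, such that:*

1. *$\mathcal A$ contains an $M$-dimensional $C^1$ disc;*
2. *$h_{\rm top}\ge cTM$;*
3. *every trajectory from a nonempty open set has $M$ Lyapunov exponents at least $cT$.*

*These three properties persist under all sufficiently small changes of the payoffs. For $N=2$, the condition on $\delta$ may be replaced by $\delta\ge(2\sqrt2+\gamma)T$ for any $\gamma>0$, with $c,C$ depending on $\gamma$.*

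The construction has three parts. Lemma 5 gives a damped oscillator which is chaotic when its potential is rotated. Lemma 6 gives a limit cycle which supplies the rotation. Proposition 2 places $m$ oscillators and one cycle in a game, using zero-sum payoffs of size only $O(\sqrt m)$ for the oscillators.

We regard $\mathbb C^d$ as a real space with inner product $a\cdot b=\operatorname{Re}\sum_j\bar a_jb_j$, and take gradients accordingly. Set $\mu=1+3i$.

**Lemma 5.** *There are an integer $d$ and a finite sum $U(\omega)=\sum_ac_ae^{\xi_a\cdot\omega}$, with all $c_a>0$ and the $\xi_a$ spanning $\mathbb C^d$ over $\mathbb R$, such that the system*
$$\dot\omega=-\mu\omega+\omega',\qquad\dot\omega'=-\mu\omega'-\nabla U(\omega)\tag{8}$$
*on $\mathbb C^d\times\mathbb C^d$ has a hyperbolic attractor of index one.*

*Proof.* *Step 1: a quadratic vector field.* Embed the suspension flow of a hyperbolic automorphism of the two-torus in $\mathbb R^7$, and extend it to a tubular neighbourhood so that the normal directions contract. By polynomial approximation and (R3), some polynomial field $P$ has a hyperbolic attractor of index one.

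For each monomial $s^\gamma$ of degree between $1$ and $\deg P$, introduce a variable $e_\gamma$ and fix a factorisation $s^\gamma=s_{j(\gamma)}s^{\gamma'}$. Set $e_0=1$. Let $\hat P(e)$ be obtained from $P$ by replacing each $s^\gamma$ with $e_\gamma$, and consider
$$\dot s=\eta\hat P(e),\qquad\dot e_\gamma=s_{j(\gamma)}e_{\gamma'}-e_\gamma.$$
For fixed $s$, the second system is triangular, with all eigenvalues $-1$ and rest point $e_\gamma=s^\gamma$. Fixing a small $\eta$, we obtain from (R4) a field $X$ of degree at most two, on some $\mathbb R^d$, with a hyperbolic attractor of index one.

*Step 2: the potential.* Write $\omega=q+ip$ and put
$$U_0=4|q|^2+4|p|^2-6\,q\cdot p,\qquad U_1=-6\,p\cdot X(q).$$
The Hessian $H_0$ of $U_0$ is positive definite. Let $\Omega=H_0^{1/2}\{\pm1,\pm2\}^{2d}$. This set is symmetric, and there is $c_0>0$ with $\sum_{\xi\in\Omega}c_0(\xi\cdot\omega)^2/2=U_0(\omega)$.

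No nonzero polynomial of degree at most three vanishes on $\Omega$. Signed weights on $\Omega$ can therefore be given arbitrary moments up to order three, and can be chosen to depend linearly on those moments. Let $U_1^{(j)}$ be the part of $U_1$ which is homogeneous of degree $j$. For a new parameter $\eta\in[0,1]$, choose in this way weights $c'_\xi(\eta)$ of total mass zero with
$$\sum_\xi c'_\xi(\eta)\frac{(\xi\cdot\omega)^j}{j!}=\eta^{3-j}U_1^{(j)}(\omega),\qquad j=1,2,3.$$
They are polynomial in $\eta$ and linear in $X$. After multiplying $X$ by a small positive constant, we have $|c'_\xi(\eta)|<c_0$ for all $\eta\in[0,1]$. For $\eta>0$, define
$$U=\eta^{-2}\sum_{\xi\in\Omega}(c_0+c'_\xi(\eta))\,e^{\eta\xi\cdot\omega}.$$
Its coefficients are positive. Taylor expansion gives $U=\text{const}+U_0+\eta U_1+\eta^2U_2$, with $U_2$ smooth in $(\omega,\eta)$ up to $\eta=0$.

*Step 3: the slow dynamics.* System (8) reads $\ddot\omega+2\mu\dot\omega+\mu^2\omega=-\nabla U$. Since $\mu^2\omega+\nabla U_0=-12p$, its real and imaginary parts are
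$$\ddot q+2\dot q-6\dot p-12p=O(\eta),\qquad\ddot p+2\dot p+6\dot q=6\eta X(q)+O(\eta^2).$$
Use the coordinates $s=q+(\dot p+2p)/6$ and $e=(g,p,\dot p)$, where $g=\dot q-6p$. Then $\dot s=\eta X(q)+O(\eta^2)$. At $\eta=0$, the other equations are
$$\dot g=-2g,\qquad\ddot p+2\dot p+36p=-6g,$$
with eigenvalues $-2$ and $-1\pm i\sqrt{35}$. As $q=s$ when $e=0$, (R4) proves the claim for small $\eta$. ∎

For $\nu>0$, let $t_\nu$ apply the function $x\mapsto\nu^{-1}\tanh(\nu x)$ to every real coordinate. Let $t_0$ be the identity. This family is smooth in $\nu$.

**Lemma 6.** *Fix $\nu\in[0,1]$, and put $a=(1+\epsilon)\mu e^{i\pi/4}$ and $b=(1+\epsilon)\mu e^{-i\pi/4}$. For small $\epsilon>0$, the system*
$$\dot z=-z+a\,t_\nu(z'),\qquad\dot z'=-z'+b\,t_1(z)\tag{9}$$
*on $\mathbb C^2$ has a hyperbolic attracting periodic orbit. There is $\varrho=\varrho(\epsilon)>0$ such that $|z|/\varrho\to1$ and $\frac d{dt}\arg z\to3$, uniformly on this orbit, as $\epsilon\to0$.*

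*Proof.* In the coordinates $\zeta_\pm=(z\pm e^{i\pi/4}z')/2$, the linear part is $\dot\zeta_\pm=(-1\pm(1+\epsilon)\mu)\zeta_\pm$. The $\zeta_-$ direction is stable. The eigenvalue for $\zeta_+$ crosses the imaginary axis transversally at $3i$.

There are no quadratic terms, and
$$t_\nu(z)=z-\tfrac{\nu^2}{12}(3|z|^2z+\bar z^3)+O(|z|^5).$$
At $\epsilon=0$, the coefficient of $|\zeta_+|^2\zeta_+$ in $\dot\zeta_+$ is therefore $-\mu(1+\nu^2)/8$, which has negative real part. The Hopf bifurcation theorem [26] gives a hyperbolic attracting orbit on which $|\zeta_+|=\varrho(1+o(1))$ and $\zeta_-=o(\varrho)$, with $\varrho\to0$. On it, $z=\zeta_++o(\varrho)$ and $\dot z=3iz+o(\varrho)$. ∎

**Proposition 2.** *For every $\epsilon_0>0$ there are $\tau,C_0>0$ such that, for all $m,n\ge1$, some network game with $n+1$ agents has the following properties.*

- *Its payoffs have absolute value at most $C_0(\sqrt m+\sqrt n)$.*
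- *It is within distance $4\sqrt2(1+\epsilon_0)\sqrt n/(n+1)$ of an NZSG.*
- *At $T=1$, the map $\varphi_\tau$ has a trap of rank $m$.*

*Proof.* *Step 1: driving one oscillator.* By Lemmas 5 and 2(b), there is $\tau$ such that the time-$\tau$ map of (8) has a trap $K$ of rank one. With the same splitting and norms, $K$ remains a trap for every time-dependent field sufficiently $C^1$-close to (8) on a fixed large ball.

Fix $\nu_0\in[0,1]$, and consider (9) with $\nu=\nu_0$. Define
$$\tilde U(z,v)=\frac1{J\,I_0(\lambda)}\sum_{\varsigma^J=1}e^{\lambda\,\varsigma\cdot z/\varrho}\,U(\bar\varsigma v),\qquad I_0(\lambda)=\frac1{2\pi}\int_0^{2\pi}e^{\lambda\cos\psi}d\psi,$$
where the sum runs over the $J$-th roots of unity. Expanding $U$ gives a finite sum
$$\tilde U(z,v)=\sum_{\iota\in\mathcal I}c_\iota\,e^{\ell_\iota\cdot z+\xi_\iota\cdot v},\qquad c_\iota>0,$$
in which the $\xi_\iota$ span $\mathbb C^d$. Let $z$ drive the oscillator
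$$\dot v=-v+v',\qquad\dot v'=-v'-\nabla_v\tilde U(z,v).\tag{10}$$
With $\theta=\arg z$ and rotating coordinates $(\omega,\omega')=e^{-i\theta}(v,v')$, this becomes
$$\dot\omega=-(1+i\dot\theta)\omega+\omega',\qquad\dot\omega'=-(1+i\dot\theta)\omega'-\nabla_\omega\big[\tilde U(z,e^{i\theta}\omega)\big].$$

When $|z|=\varrho$, the function in brackets does not depend on $\varrho$. It is a Riemann sum for the average of $U(e^{i\psi}\omega)$ against the density proportional to $e^{\lambda\cos\psi}$. Taking $\lambda$ large and then $J$ large makes it as close to $U$ as we wish, in $C^2$ on the ball and uniformly in $\theta$.

Next choose $\epsilon\le\epsilon_0$ in Lemma 6 so that $|z|/\varrho$ and $\dot\theta$ are sufficiently close to $1$ and $3$ on the cycle. By Lemma 2(b), the same holds on a small forward-invariant trap $K_0$ of rank zero around the cycle. For every initial point in $K_0$, the set $K$ is then a trap for the time-$\tau$ map of the driven oscillator in rotating coordinates. Thus Lemma 2(c) applies to (9) together with $m$ copies of (10).

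*Step 2: the game.* Put $\nu=1/\sqrt n$, and let $\kappa>0$ be a constant to be chosen. The network is a star with centre $0$ and leaves $1,\dots,n$. Actions are as follows.

- Every agent $l$ chooses $\rho_l\in\{\pm1\pm i\}$.
- The centre also chooses $\chi\in\{\varnothing\}\cup(\{1,\dots,m\}\times\mathcal I)$.
- Leaf $1$ also chooses $s_1,\dots,s_m\in\{\pm1\pm i\}^d$.

Set $\ell_\varnothing=0$ and $\ell_{(j,\iota)}=\ell_\iota$. On the edge $(0,l)$, the centre and the leaf receive, respectively,
$$\nu\,\rho_0\cdot(a\rho_l)+\Psi_l\qquad\text{and}\qquad\nu\,\rho_l\cdot(b\rho_0)-\Psi_l,$$
where
$$\Psi_l=\nu\,\ell_\chi\cdot(a\rho_l)+\mathbf 1\{l=1,\ \chi=(j,\iota)\}\Big(\frac{\sqrt m}{\kappa}\,\xi_\iota\cdot s_j+\ln\frac{\kappa^2c_\iota}{m}\Big).$$

Since $a+\bar b=2(1+\epsilon)e^{i\pi/4}$, the two payoffs on an edge sum to
$$\nu\,\rho_0\cdot\big((a+\bar b)\rho_l\big)=\pm2\sqrt2(1+\epsilon)\nu.$$
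Subtract a fraction $1/(n+1)$ of this sum from the centre, and the rest from the leaf. The result is an NZSG. No agent's total payoff changes by more than $2\sqrt2(1+\epsilon)\sqrt n/(n+1)$, which proves the distance bound.

*Step 3: the learning dynamics.* Let $\mathcal L\subset V$ be the affine space of logits which, up to a constant for each agent, have the form
$$y_0=(\rho_0+\ell_\chi)\cdot z+\mathbf 1\{\chi=(j,\iota)\}\Big(\xi_\iota\cdot v_j+\ln\frac{\kappa^2c_\iota}m\Big),$$
$$y_l=\nu\,\rho_l\cdot z'+\mathbf 1\{l=1\}\frac\kappa{\sqrt m}\sum_js_j\cdot v'_j\qquad(l\ge1).$$
The parameters $z,z'\in\mathbb C$ and $v_j,v'_j\in\mathbb C^d$ are coordinates on $\mathcal L$, because the $\xi_\iota$ span. For every mixed strategy $\mathbf x$, the vector $\Pi r(\mathbf x)$ lies in $\mathcal L$. Its coordinates $z,z',v_j,v_j'$ are, in order,
$$a\nu\sum_{l\ge1}\mathbb E\rho_l,\qquad b\,\mathbb E\rho_0-\bar a\,\mathbb E\ell_\chi,\qquad\frac{\sqrt m}\kappa\,\mathbb Es_j,\qquad-\frac m{\kappa^2}\sum_\iota\Pr[\chi=(j,\iota)]\,\xi_\iota.$$
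By (2) with $T=1$, the space $\mathcal L$ is invariant. Moreover, the component $e$ of $\mathbf y$ transverse to $\mathcal L$ obeys $\dot e=-e$.

On $\mathcal L$, all the signs and the variable $\chi$ are independent. Also,
$$\Pr[\chi=(j,\iota)]=\frac{\kappa^2c_\iota e^{\ell_\iota\cdot z+\xi_\iota\cdot v_j}}{m\,\Xi},\qquad\Xi=1+\frac{\kappa^2}m\sum_j\tilde U(z,v_j).$$
Hence (QLD) on $\mathcal L$ is exactly
$$\begin{aligned}\dot z&=-z+a\,t_\nu(z'),&\qquad\dot z'&=-z'+b\,t_1(z)-\frac{\bar a\kappa^2}{m\,\Xi}\sum_j\nabla_z\tilde U(z,v_j),\\ \dot v_j&=-v_j+t_{\kappa/\sqrt m}(v'_j),&\dot v'_j&=-v'_j-\Xi^{-1}\nabla_v\tilde U(z,v_j).\end{aligned}\tag{11}$$

*Step 4: uniformity in $m$ and $n$.* At $\kappa=0$ and $\nu=\nu_0$, system (11) is (9) with $m$ copies of (10). The oscillators enter the coupling terms only through averages over $j$, and averaging has operator norm one in the maximum norm. On any fixed ball in that norm, (11) therefore differs from this limiting system by $O(\kappa^2+|\nu-\nu_0|)$ in $C^1$, uniformly in $m$.

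The same estimate holds in rotating coordinates near $K_0$, where $z$ is bounded away from zero. By Grönwall's inequality it also holds for the time-$\tau$ maps. Lemma 2(c) now gives a value of $\kappa>0$ and a neighbourhood of $\nu_0$ on which (11) has a trap of rank $m$, for every $m$.

Finitely many such neighbourhoods cover $[0,1]$. For each $n$, use the constants of one which contains $1/\sqrt n$. Only finitely many choices of $\epsilon,\kappa,\tilde U$ occur, so all payoffs are $O(\sqrt n+\sqrt m+\ln m)$ with a uniform constant.

Finally, since $\dot e=-e$, a small ball around $e=0$ is a trap of rank zero. For initial $e$ in this ball, the induced time-$\tau$ map on the $\mathcal L$-coordinates is close to that of (11). Lemma 2(c), with a single factor, extends the trap from $\mathcal L$ to $V$. ∎

*Proof of Theorem 2.* Take $\epsilon_0=1/20$ in Proposition 2, and put $\Lambda=\max\{1,T/\delta\}$. Choose
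$$n+1=\max\{2,\lceil36T^2/\delta^2\rceil\},\qquad m=\big\lfloor(L/(4C_0T))^2\big\rfloor,\qquad C=25C_0.$$
Then $n+1\le\min\{N,37\Lambda^2\}$ and $m\ge L^2/(32C_0^2T^2)$.

Multiply the payoffs of the star by $T$. Their absolute values are at most $C_0T(\sqrt m+\sqrt n)\le L/2$. The distance to an NZSG is at most $6T/\sqrt{n+1}\le\delta$. At exploration rate $T$, the flow is the previous one with time rescaled by $T$, so $\varphi_{\tau/T}$ has a trap of rank $m$.

Take $\lfloor N/(n+1)\rfloor\ge N/(74\Lambda^2)$ disjoint copies of this star. Give each remaining agent two actions and zero payoffs, which contributes a trap of rank zero. By Lemma 2(a), the whole game has a trap of rank
$$M\ge\frac{N}{74\Lambda^2}\cdot\frac{L^2}{32C_0^2T^2}=\frac{\mathcal D}{2368\,C_0^2}.$$
Lemma 1 gives the three properties, and Lemma 2(a) gives their persistence. For the two-player statement, take $n=1$ and $\epsilon_0=\gamma/(2\sqrt2)$. ∎

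*Remark.* Theorem 2 is a worst-case result. Its games have exponentially many actions in $m$, and the constants $c,C$ have not been optimised. It makes no claim about how often such behaviour occurs in random games.

## 4 Implications for Near NZSG

We keep a common exploration rate $T$. Let $D_{\max}$ and $h_{\max}$ be the suprema of $\dim\mathcal A$ and $h_{\rm top}$ over all $N$-agent games with payoff range $L$ which lie within distance $\delta$ of an NZSG.

**The Phase Diagram.** If $T\le L/(C\sqrt N)$, the condition on $L$ in Theorem 2 follows from the condition on $\delta$. Lemma 3(b) and the two theorems then give the following.

**Corollary 1.** *For $N\ge2$ and $T\le L/(C\sqrt N)$, with absolute implied constants:*

| Distance from zero-sum | $D_{\max}$ | $h_{\max}$ |
|---|---|---|
| $\delta<2T/\sqrt N$ | $0$ | $0$ |
| $6T/\sqrt N\le\delta\le T$ | $\Theta(NL^2\delta^2/T^4)$ | $\Theta(NL^2\delta^2/T^3)$ |
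| $\delta\ge\max\{T,\,6T/\sqrt N\}$ | $\Theta(NL^2/T^2)$ | $\Theta(NL^2/T)$ |

Across a window of ratio three in $\delta$, the worst-case dimension rises from zero to order $(L/T)^2$. In the last row, closeness to zero-sum gives no more than a constant-factor advantage over an arbitrary game.

**Two Player Games.** For $N=2$, learning converges when $\delta<2T$. For any fixed ratio $\delta/T>2\sqrt2$, we have $D_{\max}=\Theta(L^2/T^2)$ as $T/L\to0$. The relative deviation $\delta/L$ from zero-sum tends to zero in this limit.

**Behaviour at the Equilibria.** The equilibria show very little of this complexity.

**Proposition 3.** *If $G$ is within distance $\delta$ of an NZSG $Z$, then the Jacobian of (QLD) at any QRE has at most $N\delta^2/(2T^2)$ eigenvalues with non-negative real part.*

*Proof.* The Jacobian is similar to $-TI+H^{1/2}R^GH^{1/2}$. The symmetric part of the second term is that of $H^{1/2}R^BH^{1/2}$, where $B=G-Z$. Schur's inequality and Proposition 1 show that the eigenvalues $\lambda_j$ of the Jacobian satisfy
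$$\sum_j(\operatorname{Re}\lambda_j+T)^2\le\|H^{1/2}R^BH^{1/2}\|_F^2=\sum_{\alpha,\beta}w_\alpha w_\beta(R^B_{\alpha\beta})^2\le N\delta^2/2.\qquad∎$$

For two players and $\delta=3T$, every QRE thus has at most nine unstable directions. An open set of trajectories can nevertheless have order $(L/T)^2$ positive Lyapunov exponents.

## 5 Conclusion

Exploration limits the dimension and entropy of Q-Learning, independently of the number of actions. Near a network zero-sum game, the dimension is at most of order $NL^2\min\{\delta,T\}^2/T^4$. At low exploration rates this order is attained within a factor of three of the convergence guarantee, because a small non-zero-sum perturbation can excite many zero-sum degrees of freedom.

Two parameter ranges remain unresolved. The first is the window $2T\le\delta\sqrt N<6T$, which for two players narrows to $2T\le\delta\le2\sqrt2\,T$. The second is $L<CT\max\{1,T/\delta\}$, where Theorem 1 holds but we have not shown it to be sharp. It would also be useful to know whether polynomially many actions suffice in Theorem 2.
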